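\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}

\title{Monotone Decomposition along an Unknown Pseudotime:\\ Fitting and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone decomposition fits a curve by an increasing part plus a decreasing part. It has been used to study genes whose expression is not monotone in pseudotime, but the pseudotime is itself unobserved. We consider $n$ cells and $p$ genes in independent Gaussian noise of known variance. We assume that, along some unknown ordering of the cells, every gene is a sum of two monotone sequences of bounded range. For $n\le p^{3/2}$, a search over all orderings attains the known-ordering mean squared error $n^{-2/3}$, up to logarithms. In the same range, we find in polynomial time an ordering along which monotone decomposition has error
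\[
n^{-2/3}+\min\{p^{-1/2},\ n^{-1/3}p^{-1/6}\},
\]
up to logarithms. Under the bipartite planted clique conjecture, no polynomial-time estimator improves on this by a polynomial factor. The rate $n^{-1/3}p^{-1/6}$ applies when cells outnumber genes. It is attained by learning a distance between cells through a stochastic convex program. When $n$ is polynomially larger than $p^{3/2}$, our bounds do not match.
\end{abstract}

\section{Introduction}

Consider the expression levels of $p$ genes in $n$ cells, collected in a matrix
\begin{equation}\label{eq:model}
Y=\Theta+\sigma Z\in\R^{n\times p},
\end{equation}
where $Z$ has independent standard normal entries and $\sigma$ is known. In trajectory analysis, the cells are ordered by a pseudotime, and each column of $\Theta$ is estimated as a curve along this ordering.

\citet{wang}, building on \citet{chipman}, fit such a curve by an increasing component plus a decreasing one, with a penalty on their discrepancy. They used the fit to find non-monotonically expressed genes, and argued that these genes carry biological information that other analyses miss. Their risk comparisons concern monotone curves, and they asked for a theory of general curves. They also took the pseudotime as given, although in practice it is computed from $Y$. This leads to the question studied here: how accurately can general, non-monotone curves be fitted when their common ordering must be learned from the same data?

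Let $\cD(V)$ be the set of matrices for which there is an ordering of the rows along which every column equals $u+d$, with $u$ nondecreasing, $d$ nonincreasing, and
\[
\operatorname{range}(u)+\operatorname{range}(d)\le V.
\]
Equivalently, every column has total variation at most $V$ along this ordering. The trajectory need not be smooth and may cross itself. Branching lineages are included, because a depth-first traversal of a tree at most doubles the total variation. Write $v=V/\sigma$, suppose that $1\le v\le n$, and define
\begin{equation}\label{eq:rate}
\rho=\Big(\frac vn\Big)^{2/3}+\min\Big\{\frac1{\sqrt p},\ \frac{v^{2/3}}{n^{1/3}p^{1/6}}\Big\}.
\end{equation}
For $n\le p^{3/2}$, we prove the following statements about the mean squared error (MSE) per entry over $\cD(V)$.
\begin{itemize}
\item With unlimited computation, the minimax MSE is $\sigma^2(v/n)^{2/3}$ up to logarithms, as if the ordering were known.
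\item A polynomial-time algorithm, which does not know $V$, returns an ordering and a monotone decomposition along it with MSE at most $\sigma^2\rho$, up to logarithms (Theorem~\ref{thm:upper}).
\item If $p$ and $v$ are powers of $n$ and the bipartite planted clique conjecture holds, no polynomial-time estimator improves on $\sigma^2\rho$ by a power of $n$ (Theorem~\ref{thm:lower}).
\end{itemize}
When all columns are increasing, there is no such gap \citep{pilliat}. Allowing a second monotone component therefore leaves the statistical rate unchanged but, under the conjecture, changes the computational one. The main work concerns $n>p$, where the hard genes rise and fall many times. To our knowledge, the rate $n^{-1/3}p^{-1/6}$ in this regime is new.

Section~\ref{sec:md} gives an oracle inequality for monotone decomposition along data-dependent orderings. Section~\ref{sec:poly} constructs a good ordering in polynomial time. Section~\ref{sec:lower} reviews related work and gives the lower bound, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

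\paragraph{Conventions.}
Throughout, $p\ge2$ and, for simplicity, $n=2^L$ with $L\ge2$. We put $\ell=\log(np)$, and $C,c$ are positive absolute constants. The rows of $\Theta$ are $\theta_i\in\R^p$. The loss is $\|A\|^2=(np)^{-1}\sum_{i,g}A_{ig}^2$, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Algorithms may use real arithmetic and Gaussian sampling. We do not track the numerical error of convex programs, which can be made smaller than any inverse polynomial.

\section{Monotone Decomposition with Candidate Orderings}\label{sec:md}

We use the criterion of \citet{wang} with one step function for each cell in place of the cubic B-spline basis. Let $y_g$ be the $g$th column of $Y$. For an ordering $\pi$, define
\begin{equation}\label{eq:crit}
\operatorname{Crit}(\pi)=\sum_{g=1}^p\ \min_{k}\ \min_{u,d}
\Big\{\|y_g-u-d\|_2^2+\mu_k\|u-d\|_2^2+78\sigma^2L^3k\Big\}.
\end{equation}
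Here $u$ is nondecreasing and $d$ is nonincreasing along $\pi$. The index $k$ ranges over $\{1,2,4,\dots,n\}$, with $\mu_k=k^{-2}$ for $k<n$ and $\mu_n=0$. The last term selects the discrepancy parameter for each gene. Each inner problem is a convex quadratic program.

Given a nonempty set $\Pi$ of orderings, choose the one with the smallest criterion. Let $\hat\Theta_\Pi$ have the corresponding fits $u+d$ as its columns. To measure the quality of an ordering, let $\TV_\pi(A)$ be the total variation of the columns of $A$ along $\pi$, averaged over the columns, and put
\[
\cR(\pi)=\inf_{A\in\R^{n\times p}}\Big\{\|\Theta-A\|^2+\big(\sigma^2\TV_\pi(A)/n\big)^{2/3}\Big\}.
\]

\begin{proposition}\label{prop:oracle}
For every $\Theta$, and every set $\Pi$ that may depend on $Y$ and on auxiliary randomness,
\[
\E\|\hat\Theta_\Pi-\Theta\|^2\le CL^2\,\E\min_{\pi\in\Pi}\cR(\pi)+C\sigma^2\Big(\frac{L^3}n+\frac Lp\Big).
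\]
If $\Pi$ consists of one nonrandom ordering, the term $L/p$ can be dropped.
\end{proposition}

With a known ordering, monotone decomposition thus attains, up to logarithms, the classical rate for functions of bounded variation \citep{mammen,donoho}. Taking $\Pi$ to be all $n!$ orderings gives, for $v\ge1$,
\begin{equation}\label{eq:stat}
\sup_{\Theta\in\cD(V)}\E\|\hat\Theta_\Pi-\Theta\|^2\le CL^3\sigma^2\big\{(v/n)^{2/3}+1/p\big\}.
\end{equation}
The first term dominates when $n\le p^{3/2}$.

\section{Monotone Decomposition in Polynomial Time}\label{sec:poly}

\begin{theorem}\label{thm:upper}
There is a randomized polynomial-time algorithm that takes $Y$ and $\sigma$ and returns a set $\Pi$ of at most $L+1$ orderings with the following property. In model \eqref{eq:model}, for all $1\le v\le n$ and $\Theta\in\cD(\sigma v)$,
\[
\E\|\hat\Theta_\Pi-\Theta\|^2\le C\ell^{11}\sigma^2
\left[\Big(\frac vn\Big)^{2/3}+\min\Big\{\frac1{\sqrt p},\ \frac{v^{2/3}}{n^{1/3}p^{1/6}}+\Big(\frac vp\Big)^{2/3}\Big\}\right].
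\]
The bracket is at most $2\rho$ whenever $n\le\max(p^{3/2},v^2p)$.
\end{theorem}

We first compute a pilot estimate of $\Theta$ and then convert it into an ordering. In the rest of this section, $\sigma=1$ and $v$ is treated as known until the last step.

Two devices are used repeatedly. First, $Y$ can be turned into $N$ independent copies with mean $\Theta$ and noise variance $N$. To do so, append $N-1$ pure noise matrices, apply an $N\times N$ orthogonal matrix whose first column is $N^{-1/2}\one$, and multiply by $\sqrt N$.

Second, let $\cW(m)$ be the set of doubly stochastic $n\times n$ matrices with entries in $\{0,1/m\}$. Such a matrix gives each cell $m$ neighbours and uses each cell $m$ times. Minimizing a linear function over $\cW(m)$ is a minimum-cost flow problem.

\subsection{Many Small Excursions: A Motivating Example}\label{sec:example}

The following heuristic explains \eqref{eq:rate} and is not used in the proofs. Suppose that the trajectory makes $K$ excursions from a baseline. Each involves $n/K$ cells and moves $t$ genes up and down with amplitude $a$. The variation budget is $aKt/p\approx v$, and ignoring the excursions costs $a^2t/p$ in MSE.

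An excursion is visible in the inner product of two cells if $a^2t\gtrsim\sqrt p$. It is visible in the covariance of two genes if $a^2/K\gtrsim n^{-1/2}$, and to principal components if $a^2t/K\gtrsim\sqrt{p/n}$. For $n\ge v^2p$, take
\[
t=\sqrt p,\qquad K=a^2\sqrt n,\qquad a^3=v\sqrt{p/n}.
\]
None of the three thresholds is exceeded, and the cost is $v^{2/3}n^{-1/3}p^{-1/6}$. This suggests that an optimal algorithm should use both dense and sparse directions in gene space. For a general trajectory, these directions occur at many scales and can be far from orthogonal.

\subsection{Many Cells: Learning a Distance}

We look for a matrix $0\preceq M\preceq I$ of small trace such that $x^TMx$ accounts for most of the squared distance between cells. Small trace makes this distance easy to estimate.

Let $\Sigma=\Theta^T\Theta/(64n)$, and let $Q$ be the projection that removes the leading principal components. For $B\succeq0$, put
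\begin{equation}\label{eq:resolvent}
R(B)=Q(I+QBQ)^{-1}Q,\qquad F(B)=\tr\{\Sigma R(B)\}.
\end{equation}
We take $M=I-R(B)$, so that $F(B)$ measures the signal that $M$ misses.

An entrywise $\ell_1$ constraint on a positive semidefinite matrix is familiar from sparse principal components \citep{daspremont}, and objectives involving a matrix inverse occur in multi-task learning \citep{argyriou}. Here the constraint is placed on $B$, inside the inverse. This matters because the projection onto the span of many sparse vectors need not be sparse, whereas a sum of their outer products has a controlled $\ell_1$ norm.

The function $F$ is convex, but its unbiased sample version need not be. We therefore minimize it by stochastic approximation, using a random sketch of $Y$ to supply independent samples.

\begin{algorithm}[ht]
\caption{Pilot estimate for many cells}\label{alg:cells}
\begin{algorithmic}[1]
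\REQUIRE $v$ and $\delta$. Put $D=v^2/\delta$ and $\nu=3(\sqrt p+2\sqrt{\log n})/\sqrt n+p\delta/D$.
\STATE Form four independent copies $Y^{(1)},\dots,Y^{(4)}$.
\STATE Draw $G\in\R^{2n\times n}$ with independent $N(0,1/n)$ entries. If $\|G\|_\op>4$, set $M=0$ and go to Step 5. Otherwise draw a standard normal matrix $Z'$, and let $x_1,\dots,x_{2n}$ be the rows of
\[
\tfrac18\big\{GY^{(1)}+2(16I-GG^T)^{1/2}Z'\big\}.
\]
\STATE Let $Q$ project onto the eigenvectors of $n^{-1}\sum_{i\le n}x_ix_i^T$ with eigenvalues at most $(1+\nu)^2$.
\STATE Run stochastic mirror descent (Lemma~\ref{lem:smd}) over
\[
\cB=\{B\succeq0:\ \tr B\le LD,\ \|B\|_1\le2p\delta\sqrt n\},
\]
with gradients $-R(B)(x_ix_i^T-I)R(B)$ for $n<i\le2n$. With $\bar B$ the output, set $M=I-R(\bar B)$.
\STATE Choose $W\in\cW(\lceil1/\delta\rceil)$ to minimize $\sum_{i,j}W_{ij}\,(Y^{(2)}_i-Y^{(3)}_j)^TM(Y^{(2)}_i-Y^{(3)}_j)$, where subscripts denote rows.
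\STATE Return $\tilde\Theta=WY^{(4)}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cells}
Let $v\ge1$, $\Theta\in\cD(v)$ and $\delta=v^{2/3}\max\{n^{-1/3}p^{-1/6},p^{-2/3}\}$. If $\delta\le1/(10\sqrt p)$, then Algorithm~\ref{alg:cells} satisfies $\E\|\tilde\Theta-\Theta\|^2\le C\ell^{3/2}\delta$.
\end{proposition}

\subsection{Many Genes: Repeated Smoothing}

With many genes, cells can be compared directly. A single local average blurs jumps, however, so we use neighbourhoods of several sizes. Repeated neighbour smoothing was proposed for single-cell data by \citet{wagner}.

Our version uses the $\ell_1$ distance between smoothed profiles. Up to a constant, its expectation is quadratic in differences below the noise level and linear above it, so it is controlled by total variation. Each round can multiply the previous error by a constant. We choose the sizes so that only $O(\log\log n)$ rounds are needed. Below, $\soft_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ acts entrywise.

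\begin{algorithm}[ht]
\caption{Pilot estimate for many genes}\label{alg:genes}
\begin{algorithmic}[1]
\REQUIRE $\delta$. Put $J=\lceil\log_2L\rceil$, $N=2J+1$, $m_j=\lceil\delta^{-(1-2^{-j})}\rceil$ and $\tau_j^2=2N/m_j$.
\STATE Form independent copies $Y^{(0)},\dots,Y^{(2J)}$ and set $W_0=I$.
\STATE For $j=0,\dots,J-1$, choose $W_{j+1}\in\cW(m_{j+1})$ to minimize $\sum_{i,i'}W_{ii'}c_j(i,i')$, where
\[
c_j(i,i')=p^{-1}\big\|(W_jY^{(2j+1)})_i-(W_jY^{(2j+2)})_{i'}\big\|_1.
\]
\STATE Return $\tilde\Theta=W_JY^{(0)}+\sum_{j<J}\soft_{\tau_j\sqrt{2\log n}}\{(W_j-W_{j+1})Y^{(0)}\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:genes}
Let $1\le v\le n$, $\Theta\in\cD(v)$ and $\delta=\max\{(v/n)^{2/3},p^{-1/2}\}$. Then Algorithm~\ref{alg:genes} satisfies $\E\|\tilde\Theta-\Theta\|^2\le CL^7\delta$.
\end{proposition}

\subsection{From a Pilot Estimate to a Pseudotime}

Let $H_t(x)=\min_z\{(x-z)^2+2t|z|\}$ be the Huber function. The minimum is attained at $z=\soft_t(x)$. Algorithm~\ref{alg:order} builds an ordering by repeated matching. The idea of keeping a random representative of each matched pair comes from network design \citep{meyerson}.

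\begin{algorithm}[ht]
\caption{Ordering the cells}\label{alg:order}
\begin{algorithmic}[1]
\REQUIRE $\tilde\Theta$ and $\delta$. Put $t_l=2^{-l}\delta^{-1/2}$.
\STATE Start with $n$ lists, each containing one cell, which is its representative.
\FOR{$l=0,\dots,L-1$}
\STATE Find a minimum-cost perfect matching of the representatives, where the pair $(i,j)$ costs $p^{-1}\sum_gH_{t_l}(\tilde\Theta_{ig}-\tilde\Theta_{jg})$.
\STATE Concatenate each pair of matched lists. Keep one of their two representatives, chosen by a fair coin.
\ENDFOR
\STATE Return the remaining list $\hat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:order}
Let $\Theta\in\cD(v)$ and $\delta\ge(v/n)^{2/3}$. For every fixed $\tilde\Theta$, Algorithm~\ref{alg:order} satisfies $\E\cR(\hat\pi)\le CL^2(\|\tilde\Theta-\Theta\|^2+\delta)$.
\end{proposition}

The algorithm of Theorem~\ref{thm:upper} tries each $v\in\{1,2,4,\dots,n\}$. It runs Algorithm~\ref{alg:cells} if the condition on $\delta$ in Proposition~\ref{prop:cells} holds, and Algorithm~\ref{alg:genes} otherwise. It passes the pilot and its $\delta$ to Algorithm~\ref{alg:order}, and collects the resulting orderings in $\Pi$.

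\section{Limits of Polynomial-Time Fitting}\label{sec:lower}

\subsection{Related Work}

The closest earlier model is statistical seriation. For row-permuted matrices with unimodal columns of bounded range, \citet{flammarion} obtained the minimax rate $n^{-2/3}+p^{-1}$, up to logarithms, by least squares over all orderings. Bound \eqref{eq:stat} is the analogue for $\cD(V)$. Their efficient estimator requires increasing columns and has rate $n^{-2/3}+p^{-1/2}$. For increasing columns, \citet{pilliat} later attained the minimax rate in polynomial time, in a Poissonized observation model. Both algorithms rely on the rows being ordered coordinatewise, which fails in $\cD(V)$. Other approaches to ordering points along a curve include principal curves \citep{warren} and spectral seriation \citep{wu}.

Reductions from planted clique to statistical problems go back to \citet{berthet} and \citet{ma}. \citet{luo} proved lower bounds for low-degree polynomial estimators of graphons and biclustered matrices. Our reduction uses three known tools: conversion of bits to Gaussians, Gaussian cloning, and orthogonal maps that spread a sparse signal \citep{ma,bbh,bb}.

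\subsection{Lower Bound by Planted Excursions}

We assume the bipartite planted clique conjecture of \citet{bb}, in the following weak form.

\begin{conjecture}\label{conj}
Let $n_1,n_2\to\infty$ be polynomially related, with $s=o(\sqrt{n_1})$ and $t=o(\sqrt{n_2})$. Consider testing an $n_1\times n_2$ matrix of independent fair bits against the same matrix with a uniformly random $s\times t$ submatrix set to one. For every randomized polynomial-time test, the sum of the two error probabilities has a positive limit inferior.
\end{conjecture}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For $1\le v\le n$, every estimator has $\sup_{\Theta\in\cD(\sigma v)}\E\|\hat\Theta-\Theta\|^2\ge c\sigma^2(v/n)^{2/3}$.
\item[(ii)] Assume Conjecture~\ref{conj}. Fix $\alpha>0$, $\beta\in[0,1]$ and $\epsilon>0$, and let $p=\lceil n^\alpha\rceil$ and $v=n^\beta$. Every randomized polynomial-time estimator, even one that knows $v$, satisfies for all large $n$
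\[
\sup_{\Theta\in\cD(\sigma v)}\E\|\hat\Theta-\Theta\|^2\ge n^{-\epsilon}\sigma^2\rho .
\]
\end{enumerate}
\end{theorem}

Part (i) is the classical bound for a known ordering. For part (ii), we turn a planted submatrix into one excursion of Section~\ref{sec:example}. One excursion has too little energy to affect the MSE, so we hide it among many simulated excursions with the same law. An accurate estimator must recover most of them and cannot tell which one was planted.

\subsection{MSE Comparisons}

Table~\ref{tab} collects the results for $V=\sigma$. Under the conjecture, there is a polynomial gap for every $2/5<\alpha<4/3$, and its size is determined for $\alpha\ge2/3$.

\begin{table}[ht]
\centering
\caption{Rates over $\cD(\sigma)$ for $p=\lceil n^\alpha\rceil$, in units of $\sigma^2$ and up to factors $n^{o(1)}$. The lower bounds in the last column assume Conjecture~\ref{conj} when $\alpha<4/3$.}\label{tab}
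\begin{tabular}{lll}
\toprule
Range & Unlimited computation & Polynomial time\\
\midrule
$\alpha\ge4/3$ & $n^{-2/3}$ & $n^{-2/3}$\\
$1\le\alpha\le4/3$ & $n^{-2/3}$ & $p^{-1/2}$\\
$2/3\le\alpha\le1$ & $n^{-2/3}$ & $n^{-1/3}p^{-1/6}$\\
$2/5<\alpha<2/3$ & at most $p^{-1}$ & between $n^{-1/3}p^{-1/6}$ and $p^{-2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussions}\label{sec:disc}

For genes of bounded variation, about $n^{2/3}$ genes suffice to make the unknown pseudotime statistically harmless. Under Conjecture~\ref{conj}, about $n^{4/3}$ are needed to make it harmless in polynomial time. Between these two thresholds, monotone decomposition along a suitable learned ordering has the best rate available to an efficient method. The results have the following limitations.
\begin{itemize}
\item The optimal polynomial-time rate is open when $n$ is much larger than $\max(p^{3/2},v^2p)$. The extra term $(v/p)^{2/3}$ in Theorem~\ref{thm:upper} comes from comparing two cells in the learned distance. Reducing it may require statistics of higher order.
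\item The ordering is judged by the fit that it produces. We do not claim to recover the true ordering, which is not identifiable in $\cD(V)$, or the two monotone components separately.
\item The algorithms use Gaussian noise of known variance. Count data would need further arguments.
\item The logarithmic factors and running times have not been optimized, and we report no numerical experiments.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Argyriou et al.(2008)]{argyriou} Argyriou, A., Evgeniou, T. and Pontil, M. (2008). Convex multi-task feature learning. \emph{Machine Learning} 73, 243--272.
\bibitem[Berthet and Rigollet(2013)]{berthet} Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.
\bibitem[Brennan and Bresler(2020)]{bb} Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
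\bibitem[Brennan et al.(2018)]{bbh} Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.
\bibitem[Chipman et al.(2022)]{chipman} Chipman, H., George, E., McCulloch, R. and Shively, T. (2022). mBART: Multidimensional monotone BART. \emph{Bayesian Analysis} 17, 515--544.
\bibitem[d'Aspremont et al.(2007)]{daspremont} d'Aspremont, A., El Ghaoui, L., Jordan, M. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review} 49, 434--448.
\bibitem[Davidson and Szarek(2001)]{davidson} Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I, 317--366.
\bibitem[Donoho and Johnstone(1998)]{donoho} Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 879--921.
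\bibitem[Flammarion et al.(2019)]{flammarion} Flammarion, N., Mao, C. and Rigollet, P. (2019). Optimal rates of statistical seriation. \emph{Bernoulli} 25, 623--653.
\bibitem[Laurent and Massart(2000)]{laurent} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem[Luo and Gao(2023)]{luo} Luo, Y. and Gao, C. (2023). Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.
\bibitem[Ma and Wu(2015)]{ma} Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43, 1089--1116.
\bibitem[Mammen and van de Geer(1997)]{mammen} Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. \emph{Ann. Statist.} 25, 387--413.
\bibitem[Meyerson et al.(2008)]{meyerson} Meyerson, A., Munagala, K. and Plotkin, S. (2008). Cost-distance: Two metric network design. \emph{SIAM J. Comput.} 38, 1648--1659.
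\bibitem[Nemirovski et al.(2009)]{nemirovski} Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 1574--1609.
\bibitem[Pilliat et al.(2024)]{pilliat} Pilliat, E., Carpentier, A. and Verzelen, N. (2024). Optimal rates for ranking a permuted isotonic matrix in polynomial time. \emph{SODA}. arXiv:2310.01133.
\bibitem[Wagner et al.(2018)]{wagner} Wagner, F., Yan, Y. and Yanai, I. (2018). K-nearest neighbor smoothing for high-throughput single-cell RNA-Seq data. bioRxiv 217737.
\bibitem[Wang et al.(2024)]{wang} Wang, L., Fan, X., Zhao, H. and Liu, J. S. (2024). Decomposition with monotone B-splines: Fitting and testing. arXiv:2401.06383.
\bibitem[Warren et al.(2025)]{warren} Warren, A., Afanassiev, A., Kobayashi, F., Kim, Y.-H. and Schiebinger, G. (2025). Principal curves in metric spaces and the space of probability measures. arXiv:2505.04168.
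\bibitem[Wu et al.(2026)]{wu} Wu, R., Wang, W. and Lv, J. (2026). Generalized Laplacian in spectral seriation on manifold data. arXiv:2611.10494.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:oracle}}

In all proofs, $\sigma=1$. Put $\kappa=78L^3$ and $\lambda^2=8\log n\le6L$.

\paragraph{Haar coefficients.}
Fix an ordering and its orthonormal Haar basis, which consists of a constant vector and one vector $\psi_I$ for each dyadic interval $I$ of length at least two. Given $k$, call $\psi_I$ \emph{inner} if $I$ is not among the first $k$ or last $k$ dyadic intervals of its length. At most $3Lk$ basis vectors are not inner.

Let $h=u+d$ and $w=u-d$. Then $w$ is nondecreasing and $|h_{i+1}-h_i|\le w_{i+1}-w_i$. Hence
\[
|\langle h,\psi_I\rangle|\le\tfrac12\sqrt{|I|}\,(w_{\max I}-w_{\min I}).
\]
If there are inner intervals of length $m$, their increments of $w$ sum to at most $w_{n-km}-w_{km+1}$. By monotonicity, this is at most $2\|w\|_2/\sqrt{km}$. The sum $b$ of the absolute inner coefficients of $h$ is therefore at most $L\|w\|_2/\sqrt k$, and it is zero if $k=n$. In both cases,
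\begin{equation}\label{eq:inner}
2\lambda b\le\mu_k\|w\|_2^2+\lambda^2L^2k.
\end{equation}

\paragraph{The noise.}
Fix two orderings and a column $z$ of $Z$. For a subset $S$ of the union of their Haar bases, let $P_S$ project onto its span. Put
\[
\xi=\max_S\{\|P_Sz\|_2^2-\lambda^2|S|/2\}.
\]
Since $\E\exp(\|P_Sz\|_2^2/4)\le2^{|S|/2}$, we have $\E e^{\xi/4}\le(1+\sqrt2/n)^{2n}\le e^3$. Let $\Xi$ be the maximum, over pairs of orderings, of the sum of $\xi$ over the $p$ independent columns. Then
\begin{equation}\label{eq:Xi}
\E\,\Xi\le8\log n!+12p.
\end{equation}
For a single nonrandom ordering, no maximum is needed and the first term disappears.

Let $\hat h$ and $h$ be decomposed along the two orderings, with indices $\hat k,k$ and inner sums $\hat b,b$. Let $S_0$ collect the basis vectors that are not inner in the respective bases. Among $S\supseteq S_0$, choose one that maximizes $\|P_Sz\|_2^2-\lambda^2|S|$.

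By maximality, $|\langle z-P_Sz,\psi\rangle|\le\lambda$ for each basis vector $\psi$, and $\lambda^2|S|\le\|P_Sz\|_2^2+\lambda^2|S_0|$. The latter inequality and the definition of $\xi$ give $\|P_Sz\|_2^2\le2\xi+\lambda^2|S_0|$. Since $z-P_Sz$ is orthogonal to $S_0$,
\begin{align*}
2\langle z,\hat h-h\rangle
&\le2(2\xi+\lambda^2|S_0|)^{1/2}\|\hat h-h\|_2+2\lambda(\hat b+b)\\
&\le\tfrac14\|\hat h-h\|_2^2+8\xi+\widehat{\rm pen}+{\rm pen}.
\end{align*}
Here ${\rm pen}=\mu_k\|w\|_2^2+\kappa k$, and similarly for $\widehat{\rm pen}$. We used \eqref{eq:inner} and $12L\lambda^2+L^2\lambda^2\le\kappa$.

\paragraph{Conclusion.}
Compare the minimizer of \eqref{eq:crit} with any matrix $A$ decomposed along any $\pi\in\Pi$. Expanding the squares and applying the last display to each column gives
\[
\|\hat\Theta_\Pi-\Theta\|^2\le3\|A-\Theta\|^2+\frac4{np}\sum_g{\rm pen}_g+\frac{16\,\Xi}{np}.
\]
For a column $h$ of $A$ with total variation $t$, let $w$ be its cumulative variation minus $t/2$. Take $u=(h+w)/2$ and $d=(h-w)/2$, so that $\|w\|_2^2\le nt^2/4$. Round $k_0=\max\{1,(nt^2/\kappa)^{1/3}\}$ up to a power of two, and cap it at $n$. This choice gives
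\[
{\rm pen}/n\le3\kappa k_0/n\le3\kappa/n+3(\kappa t/n)^{2/3}.
\]
Concavity of $t^{2/3}$ and \eqref{eq:Xi} complete the proof. \qed

\section{Proof of Proposition~\ref{prop:cells}}

\subsection{Lemmas}

For $\Theta\in\cD(v)$, index the rows by an ordering as in the definition of the class. Then $\sum_i\|\theta_{i+1}-\theta_i\|_1\le pv$ and $\|\theta_i-\theta_j\|_\infty\le v$.

\begin{lemma}\label{lem:band}
For $1\le m\le n$, there is $W^*\in\cW(m)$ with $n^{-1}\sum_{i,j}W^*_{ij}\|\theta_i-\theta_j\|_1\le2mpv/n$.
\end{lemma}
\begin{proof}
Link $i$ to $i,\dots,i+m-1$ modulo $n$. The closed tour has $\ell_1$ length at most $2pv$, so $\sum_i\|\theta_{i+r}-\theta_i\|_1\le2rpv$ for each $r<m$.
\end{proof}

\begin{lemma}\label{lem:scales}
For integers $0\le j_0\le j_1$, there are positive semidefinite matrices with
\[
\Sigma=\Sigma_{\rm low}+\sum_{j_0\le j<j_1}\Sigma_j+\Sigma_{\rm tail},
\]
such that $\rank\Sigma_{\rm low}\le2^{j_0}$, $\tr\Sigma_{\rm tail}\le pv^22^{-j_1}$, and
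\[
\rank\Sigma_j\le2^j,\qquad\tr\Sigma_j\le pv^22^{-j},\qquad\|\Sigma_j\|_1\le p^2v^24^{-j}.
\]
\end{lemma}
\begin{proof}
Give cell $i$ the position $\sum_{r<i}\|\theta_{r+1}-\theta_r\|_1\in[0,pv]$. Group the cells according to the partition of $[0,pv]$ into $2^j$ equal intervals. Let $P_j$ be the orthogonal projection of $\R^n$ that averages within groups. These projections are nested, with $\rank P_j\le2^j$ and $\rank(P_{j+1}-P_j)\le2^j$. Insert
\[
I=P_{j_0}+\sum_{j_0\le j<j_1}(P_{j+1}-P_j)+(I-P_{j_1})
\]
into $\Sigma=\Theta^TI\Theta/(64n)$ to define the terms.

Each row $x$ of $(P_{j+1}-P_j)\Theta$ or $(I-P_j)\Theta$ is a difference of two points in the convex hull of one group. Hence $\|x\|_1\le pv2^{-j}$ and $\|x\|_\infty\le v$. The bounds follow from $\tr(xx^T)\le\|x\|_\infty\|x\|_1$ and $\|xx^T\|_1=\|x\|_1^2$.
\end{proof}

The next lemma is the standard bound for stochastic mirror descent \citep{nemirovski}, with distance-generating function $\frac12\|\cdot\|_q^2$ and $q=1+1/\log N$. Each step is a convex minimization over $\cB$.

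\begin{lemma}\label{lem:smd}
Let $N\ge4$, and let $\cB\subset\R^N$ be compact and convex with $0\in\cB\subset\{\|B\|_1\le b\}$. Let $F$ be convex and differentiable on $\cB$. Suppose that, at any $B\in\cB$, each of $n$ independent samples provides an unbiased estimate of $\nabla F(B)$ whose squared $\ell_\infty$ norm has mean at most $\Gamma^2$. Then the averaged iterate $\bar B\in\cB$, with a step size determined by $b,\Gamma,N,n$, satisfies
\[
\E F(\bar B)-\min_\cB F\le Cb\Gamma\sqrt{\log N/n}.
\]
\end{lemma}

\subsection{Proof of the proposition}

The assumptions give $\delta^3\ge v^2/(n\sqrt p)$, $\delta^3\ge v^2/p^2$ and $\sqrt p\,\delta\le1/10$. Consequently,
\begin{equation}\label{eq:params}
n\ge1000v^2p,\qquad\delta\ge v/\sqrt n,\qquad1\le D\le n,\qquad\sqrt D\le p\delta,\qquad\nu\le1/2.
\end{equation}
We use the following fact \citep{davidson}. For $n_1\ge n_2$, the singular values of a standard normal $n_1\times n_2$ matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability at most $2e^{-t^2/2}$.

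\paragraph{Step 1: the sketch.}
The event $\|G\|_\op\le4$ fails with probability at most $2e^{-n}$. Given any $G$ in this event, the matrix with rows $x_i$ is $G\Theta/8$ plus standard normal noise. For the analysis, define it to have this conditional law for every $G$. This changes the algorithm only on the exceptional event. The $x_i$ are then independent $N(0,I+\Sigma)$ vectors, and they are independent of $Y^{(2)},Y^{(3)},Y^{(4)}$.

\paragraph{Step 2: dense directions.}
Except with probability $2n^{-2}$,
\begin{equation}\label{eq:pca}
(1-\nu)(I+\Sigma)\preceq\frac1n\sum_{i\le n}x_ix_i^T\preceq(1+\nu)(I+\Sigma).
\end{equation}
Condition on $x_1,\dots,x_n$ satisfying \eqref{eq:pca}. The left inequality gives
\begin{equation}\label{eq:op}
\|Q\Sigma Q\|_\op\le\frac{(1+\nu)^2}{1-\nu}-1\le7\nu.
\end{equation}
Put $K=D/(\delta\sqrt n)\le D$. Apply Lemma~\ref{lem:scales} with $j_0$ and $j_1$ the least nonnegative integers such that $2^{j_0}\ge K$ and $2^{j_1}\ge D$. Then $j_1\le L$, $\tr\Sigma_{\rm tail}\le p\delta$, and $\Sigma-\Sigma_{\rm tail}$ has rank at most $2^{j_1}\le2D$.

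By the right inequality in \eqref{eq:pca}, $\rank(I-Q)$ is at most the number of eigenvalues of $\Sigma$ above $\nu$. This number is at most $2D+p\delta/\nu\le3D$. For $B\in\cB$, we have $0\preceq R(B)\preceq Q$ and $Q-R(B)\preceq QBQ$. Thus
\begin{equation}\label{eq:trace}
0\preceq M\preceq I,\qquad\tr M\le3D+LD\le4LD.
\end{equation}

\paragraph{Step 3: a good feasible point.}
Define
\[
B^*=\frac1{p\delta}\sum_{j_0\le j<j_1}2^j\Sigma_j.
\]
Lemma~\ref{lem:scales} gives $\tr B^*\le LD$ and $\|B^*\|_1\le2pD/K=2p\delta\sqrt n$. So $B^*\in\cB$.

Inversion reverses the positive semidefinite order. Therefore, with $A_j=Q\Sigma_jQ$,
\[
\tr\{\Sigma_jR(B^*)\}\le\tr\Big\{A_j\Big(I+\frac{2^j}{p\delta}A_j\Big)^{-1}\Big\}\le\frac{p\delta}{2^j}\rank A_j\le p\delta.
\]
The tail contributes at most $p\delta$ to $F(B^*)$. By \eqref{eq:op}, the low-rank term contributes at most $7\nu2^{j_0}$. Now $2^{j_0}\le\min(2D,2K+1)$, and
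\[
K\sqrt{p/n}=\frac{v^2\sqrt p}{n\delta^2}\le p\delta,\qquad\sqrt{p/n}\le1\le p\delta.
\]
The definition of $\nu$ then gives $\nu2^{j_0}\le C\sqrt\ell\,p\delta$. Altogether, $F(B^*)\le C\ell p\delta$.

\paragraph{Step 4: optimization.}
The matrix inverse is operator convex, so $F$ is convex. Its gradient is $-R(B)\Sigma R(B)$, so the stochastic gradients in the algorithm are unbiased. For fixed $B$ and $i>n$, the vector $R(B)x_i$ is centred Gaussian, with covariance at most $(1+7\nu)I$ by \eqref{eq:op}. Hence $\E\|R(B)x_i\|_\infty^4\le C\ell^2$. The entries of $R(B)^2$ are bounded by one. Lemma~\ref{lem:smd} applies with $N=p^2$, $b=2p\delta\sqrt n$ and $\Gamma=C\ell$, and gives
\begin{equation}\label{eq:F}
\E F(\bar B)\le C\ell^{3/2}p\delta.
\end{equation}

\paragraph{Step 5: neighbours.}
Condition on $M$. Let $d_{ij}=(\theta_i-\theta_j)^TM(\theta_i-\theta_j)$, and let $c_{ij}$ be the cost in Step 5 of the algorithm. With $\zeta_{ij}\sim N(0,8I)$,
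\[
c_{ij}=d_{ij}+2(\theta_i-\theta_j)^TM\zeta_{ij}+\zeta_{ij}^TM\zeta_{ij}.
\]
Since $M^2\preceq M$, the middle term is at most $d_{ij}/2+16z_{ij}^2$ in absolute value, where $z_{ij}$ is standard normal. The last term is within $C(\sqrt{t\tr M}+t)$ of $8\tr M$, except with probability $2e^{-t}$ \citep{laurent}. A union bound, \eqref{eq:params} and \eqref{eq:trace} show that, for all $i,j$,
\[
|c_{ij}-8\tr M-d_{ij}|\le d_{ij}/2+\eta,\qquad\text{where }\E\eta\le CL\sqrt D\le CLp\delta.
\]
Let $m=\lceil1/\delta\rceil\le\min(2/\delta,n)$. Compare $W$ with $W^*$ from Lemma~\ref{lem:band}, and use $d_{ij}\le v\|\theta_i-\theta_j\|_1$. This gives
\[
\frac1n\sum_{i,j}W_{ij}d_{ij}\le\frac{6mpv^2}n+4\eta\le12p\delta+4\eta.
\]
Since $I=M+R(\bar B)$ and $W$ is doubly stochastic,
\[
\frac1n\sum_{i,j}W_{ij}\|\theta_i-\theta_j\|_2^2
\le\frac1n\sum_{i,j}W_{ij}d_{ij}+\frac4n\sum_i\theta_i^TR(\bar B)\theta_i
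\le12p\delta+4\eta+256F(\bar B).
\]
By Jensen's inequality, the left side is at least $p\|W\Theta-\Theta\|^2$. Outside the two exceptional events, \eqref{eq:F} therefore bounds the expected squared bias by $C\ell^{3/2}\delta$. On those events the squared bias is at most $v^2\le n$, so they contribute at most $C/n\le C\delta$. Finally, the noise in $WY^{(4)}$ contributes $4/m\le4\delta$. \qed

\section{Proof of Proposition~\ref{prop:genes}}

Note that $1/n\le\delta\le1$. The sizes satisfy
\[
1=m_0\le\dots\le m_J\le n,\qquad m_{j+1}\le2\sqrt{m_j/\delta},\qquad m_J\ge\delta^{-1}n^{-1/L}=1/(2\delta).
\]

\paragraph{The smoothed absolute value.}
Let $z$ be standard normal with density $\varphi$, and put $\phi_\tau(x)=\tau(\E|x+\tau z|-\E|\tau z|)$. Then $\phi_\tau(0)=\phi'_\tau(0)=0$ and $\phi''_\tau(x)=2\varphi(x/\tau)$. So $\phi_\tau$ is even, convex and nondecreasing in $\tau$, and $\phi_\tau(rx)\le r^2\phi_\tau(x)$ for $r\ge1$. It follows that
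\begin{equation}\label{eq:phi}
\phi_\tau\Big(\sum_{i=1}^rx_i\Big)\le r\sum_{i=1}^r\phi_\tau(x_i),\qquad c\min(x^2,\tau^2)\le\phi_\tau(x)\le\tau|x|.
\end{equation}

\paragraph{One round.}
For $x\in\R^p$, let $\Phi_j(x)=p^{-1}\sum_g\phi_{\tau_j}(x_g)$. Define
\[
\Psi_j(W)=\frac1n\sum_{i,i'}W_{ii'}\Phi_j(\theta_i-\theta_{i'}),
\]
and define $\tilde\Psi_j(W)$ in the same way from the rows of $W_j\Theta$. Put $e_0=0$ and $e_{j+1}=\Psi_j(W_{j+1})$. Convexity and the monotonicity of $\tau_j$ give
\begin{equation}\label{eq:bias}
\frac1n\sum_i\Phi_j\big(\theta_i-(W_j\Theta)_i\big)\le\Psi_j(W_j)\le e_j.
\end{equation}
By \eqref{eq:phi} with $r=3$, every doubly stochastic $W$ satisfies
\[
\Psi_j(W)\le3\tilde\Psi_j(W)+6e_j,\qquad\tilde\Psi_j(W)\le3\Psi_j(W)+6e_j.
\]
Given $W_j$, the vector inside $c_j(i,i')$ has independent coordinates of variance $\tau_j^2$. Thus $\tau_jc_j(i,i')$ has mean
\[
\tau_j^2\sqrt{2/\pi}+\Phi_j\big((W_j\Theta)_i-(W_j\Theta)_{i'}\big),
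\]
and it is a $\tau_j^2/\sqrt p$-Lipschitz function of a standard normal vector. Let $\eta_j$ be its largest absolute deviation from the mean over $(i,i')$. Gaussian concentration gives $\E\eta_j\le C\tau_j^2\sqrt{L/p}\le CN\sqrt L\,\delta$.

Take $W^*$ from Lemma~\ref{lem:band} with $m=m_{j+1}$. Since $v/n\le\delta^{3/2}$,
\[
\Psi_j(W^*)\le2\tau_jm_{j+1}v/n\le C\sqrt N\,\delta.
\]
The choice of $W_{j+1}$ gives $\tilde\Psi_j(W_{j+1})\le\tilde\Psi_j(W^*)+2\eta_j$. Combining these inequalities,
\[
e_{j+1}\le24e_j+9\Psi_j(W^*)+6\eta_j,\qquad\text{so}\qquad\E e_j\le C\,24^jN\sqrt L\,\delta.
\]

\paragraph{Thresholding.}
For all $x$ and $\varepsilon$,
\[
|\soft_\lambda(x+\varepsilon)-x|\le\min(|x|,2\lambda)+(|\varepsilon|-\lambda)_+.
\]
If $\varepsilon$ is centred normal with variance at most $\tau^2$ and $\lambda=\tau\sqrt{2\log n}$, then $\E(|\varepsilon|-\lambda)_+^2\le\tau^2/n$. By \eqref{eq:phi}, the mean squared error of thresholding is at most $CL\phi_\tau(x)+2\tau^2/n$.

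Condition on all the $W_j$, and write $\Theta=W_J\Theta+\sum_{j<J}(W_j-W_{j+1})\Theta$. The entries of $(W_j-W_{j+1})Y^{(0)}$ have variance at most $N/m_j+N/m_{j+1}\le\tau_j^2$. By \eqref{eq:phi}, \eqref{eq:bias} and convexity, the average of $\phi_{\tau_j}$ over their means is at most $2e_j+2e_{j+1}$. Therefore
\[
\E\|\tilde\Theta-\Theta\|^2\le(J+1)\Big[\frac N{m_J}+C\sum_{j<J}\Big\{L\,\E(e_j+e_{j+1})+\frac Nn\Big\}\Big]\le CJ^3\,24^JL^{3/2}\delta.
\]
Since $24^J\le24L^{4.6}$, this is at most $CL^7\delta$. \qed

\section{Proofs of Proposition~\ref{prop:order} and Theorem~\ref{thm:upper}}

\subsection{Proposition~\ref{prop:order}}

Let $\tilde\theta_i$ be the rows of $\tilde\Theta$, and put $e_i=\|\tilde\theta_i-\theta_i\|_2^2/p$ and $e=\|\tilde\Theta-\Theta\|^2$. Let $S_l$ be the set of representatives at the start of round $l$, and let $C_l$ be the cost of the matching in that round.

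One possible matching pairs consecutive members of $S_l$ in the true ordering. Since $H_t(x+z)\le x^2+2t|z|$, it shows that $C_l\le2\sum_{i\in S_l}e_i+2t_lv$. Each cell belongs to $S_l$ with probability $2^{-l}$, and $t_lv\le2^{-l}n\delta$. Hence
\begin{equation}\label{eq:match}
\E C_l\le2^{1-l}n(e+\delta).
\end{equation}
Let $r_l(i)$ be the representative of the list containing $i$ at the start of round $l$, and let $r_L$ be the final representative. Define $A$ by its rows
\[
A_i=\tilde\theta_{r_L}+\sum_{l<L}\soft_{t_l}\big(\tilde\theta_{r_l(i)}-\tilde\theta_{r_{l+1}(i)}\big).
\]
Without thresholding, this sum would equal $\tilde\theta_i$. For each pair of lists matched in round $l$, the $l$th summand vanishes on one list and is constant on the other. That list has $2^l$ cells and is contiguous in $\hat\pi$. Since $H_t(x)=(x-\soft_tx)^2+2t|\soft_tx|$, we obtain
\[
\|\tilde\Theta-A\|^2\le\frac Ln\sum_{l<L}2^lC_l,\qquad\TV_{\hat\pi}(A)\le\sum_{l<L}\frac{C_l}{t_l}.
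\]
By \eqref{eq:match}, their expectations are at most $2L^2(e+\delta)$ and $2Ln(e+\delta)^{3/2}$. Use $A$ in the definition of $\cR(\hat\pi)$ and apply Jensen's inequality. \qed

\subsection{Theorem~\ref{thm:upper}}

Round $v$ up to a power of two, which changes the bound by at most a constant factor. For this value, the $\delta$ used by the algorithm is at most a constant times the bracket in the theorem. It also satisfies $\delta\ge(v/n)^{2/3}$, by definition or by \eqref{eq:params}. Propositions~\ref{prop:cells}--\ref{prop:order} show that the corresponding ordering has $\E\cR(\hat\pi)\le C\ell^9\delta$. Now apply Proposition~\ref{prop:oracle}, noting that $1/n$ and $1/p$ are both at most the bracket.

For the last assertion, $n\le p^{3/2}$ implies $p^{-2/3}\le n^{-1/3}p^{-1/6}$. If instead $n\le v^2p$, the minimum in the theorem and the minimum in \eqref{eq:rate} both equal $p^{-1/2}$. \qed

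\section{Proof of Theorem~\ref{thm:lower}}

\subsection{(i)}

Let $K\le n$ be the largest power of two not exceeding $(nv^2)^{1/3}$. Split the rows into $K$ consecutive blocks of equal size. Let each column take the value $0$ or $v/K$ on each block, independently and with equal probabilities. All these matrices lie in $\cD(v)$. Each choice is a Gaussian two-point problem with squared separation $(n/K)(v/K)^2\le8$. The Bayes risk per entry is therefore at least $c(v/K)^2\ge c(v/n)^{2/3}$. \qed

\subsection{(ii)}

Let $\rho_0=p^{-1/2}\min\{1,(v^2p/n)^{1/3}\}$ be the second term of $\rho$. By part (i), and because $\epsilon$ is arbitrary, it suffices to rule out a polynomial-time estimator whose maximal risk is at most $n^{-\epsilon}\rho_0$ for infinitely many $n$. Suppose there is one, and take limits along these $n$.

Fix $0<\gamma<\min(\epsilon,\alpha/4,1/4)$. Let $r$ be the least power of two with $r\ge\max\{1,(n/(v^2p))^{1/3}\}$, and set
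\[
s=\lceil n^{1/2-\gamma}\rceil,\qquad t=\lfloor p^{1/2}n^{-\gamma}\rfloor,\qquad K=\Big\lfloor\frac n{2sr}\Big\rfloor,\qquad a=\ell^{-3}.
\]
Since $r\le2n^{1/3}$, we have $K\to\infty$, and $r$ divides $n/2$ for large $n$. Moreover,
\begin{equation}\label{eq:hard}
\frac{Kt}p\le\frac{\sqrt{n/p}}r\le v\sqrt r,\qquad
\frac{Ka^2st}{np}\ge\frac{a^2t}{4rp}\ge c\,\ell^{-6}n^{-\gamma}\rho_0.
\end{equation}
We construct a test for the problem in Conjecture~\ref{conj} with $n_1=n/2$ and $n_2=p$. Under the alternative, call the planted row and column sets $S_1$ and $T_1$.

\paragraph{Step 1: from bits to Gaussians.}
Put $a_0=\sqrt2a$, and let $f$ be the density of $N(a_0,1)$ conditioned on $(-\infty,1/(3a_0)]$. For large $n$, we have $f\le2\varphi$. Replace each one in the input by a draw from $f$, and each zero by a draw from $2\varphi-f$. A fair bit becomes exactly standard normal. A planted bit has a law within $o(1/(np))$ of $N(a_0,1)$ in total variation.

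Call the resulting matrix $X$. With a fresh standard normal matrix $Z'$, let $X'=(X+Z')/\sqrt2$ and $X''=(X-Z')/\sqrt2$. Under the null, these are independent standard normal matrices. Under the alternative, up to total variation $o(1)$, they are conditionally independent given $(S_1,T_1)$, with mean $a\one_{S_1}\one_{T_1}^T$ and standard normal noise. We work with this exact law from now on.

\paragraph{Step 2: hiding one excursion among many.}
Let $U$ be the $(n/2)\times(n/2)$ block-diagonal orthogonal matrix whose blocks are $r\times r$ Hadamard matrices with entries $\pm r^{-1/2}$. Draw $(S_b,T_b)$, $2\le b\le K$, independently with the same law as the planted sets. For $1\le b\le K$, put $x^{(b)}=aU\one_{S_b}$. This vector has at most $sr$ nonzero entries, and $\|x^{(b)}\|_2^2=a^2s$. The nonzero rows of $x^{(b)}\one_{T_b}^T$ form the $b$th \emph{excursion}.

Build an $n\times p$ matrix as follows. Its upper half is $UX'$. Its lower half is fresh standard normal noise, with the rows of excursions $2,\dots,K$ added in distinct positions. There is room because $Ksr\le n/2$. Permute all $n$ rows uniformly at random, and call the result $Y$.

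Run the estimator on $Y$. Reject the null if, for some nonzero row $\hat\theta_i$ of its output and some row $X''_j$ of $X''$,
\[
|\langle\hat\theta_i,X''_j\rangle|>\|\hat\theta_i\|_2\sqrt{6\log n}.
\]
Under the null, $X''$ is independent of the estimate, so the rejection probability is at most $2n^2n^{-3}\to0$.

\paragraph{Step 3: the signal belongs to the class.}
Under the alternative, $Y$ follows model \eqref{eq:model}. The nonzero rows of $\Theta$ are those of the $K$ excursions, in uniformly random positions.

A binomial or hypergeometric count with mean at most $\mu$ is at least an integer $q\ge1$ with probability at most $(e\mu/q)^q$. The number of elements of $S_b$ in one Hadamard block has mean at most one. The number of sets $T_b$ containing a given gene has mean at most $v\sqrt r$, by \eqref{eq:hard}. Since $(n^2+p)(e/\ell)^\ell\to0$, with probability tending to one we have
\[
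\max_b\|x^{(b)}\|_\infty\le a\ell/\sqrt r,\qquad\max_g\#\{b:g\in T_b\}\le\ell v\sqrt r.
\]
Order the cells so that each excursion is contiguous and sorted by the value of $x^{(b)}$. Excursion $b$ contributes at most $4\|x^{(b)}\|_\infty$ to the total variation of a gene in $T_b$, and nothing to other genes. Every column thus has total variation at most $4a\ell^2v\le v$ for large $n$. So $\Theta\in\cD(v)$ with probability tending to one.

\paragraph{Step 4: the planted excursion is recovered.}
Let $I_b$ be the set of rows occupied by excursion $b$. The excursions are independent and identically distributed, and their positions are uniformly random. Relabelling them preserves their joint law and changes neither $Y$ nor $\Theta$. Hence, by \eqref{eq:hard} and $\gamma<\epsilon$,
\[
\E\Big[\one\{\Theta\in\cD(v)\}\sum_{i\in I_1}\|\hat\theta_i-\theta_i\|_2^2\Big]\le\frac{np\,n^{-\epsilon}\rho_0}K=o(a^2st).
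\]
On the other hand, $\sum_{i\in I_1}\|\theta_i\|_2^2=a^2st$. By Markov's inequality, with probability tending to one, some $i\in I_1$ has $\|\hat\theta_i-\theta_i\|_2\le\|\theta_i\|_2/2$. This $\theta_i$ is a nonzero multiple of $\one_{T_1}$, so $\hat\theta_i\ne0$ and
\[
|\langle\hat\theta_i,\one_{T_1}\rangle|\ge\tfrac12\sqrt t\,\|\hat\theta_i\|_2.
\]
Take $j\in S_1$. Given $(S_1,T_1)$, $\Theta$, $I_1$ and the estimate, the variable $\langle\hat\theta_i,X''_j\rangle/\|\hat\theta_i\|_2$ is normal with variance one and absolute mean at least $a\sqrt t/2$. This mean exceeds a positive power of $n$, so the test rejects with probability tending to one.

Both error probabilities of this polynomial-time test tend to zero, which contradicts Conjecture~\ref{conj}. \qed

\end{document}
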